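# Dimension-free Robustness of Linear Feedback in Model Predictive Control: A Graph Minor Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) via System Level Synthesis (SLS) is tractable in high dimension because it searches only over linear feedback. We ask whether the robustness lost by this restriction stays bounded as the system grows. We consider $\ell_\infty$-bounded disturbances, unstructured norm-bounded model error, and networked nominal models with bounded row sums and boundedly many states and inputs per node. For time-invariant models on planar networks, or on networks excluding any fixed minor, we prove the following: if some causal policy tolerates memoryless model error of size $\epsilon\le1$, then SLS certifies a linear controller against dynamic model error of size polynomial in $\epsilon$. The bound is independent of the number of nodes and of their degrees. A corresponding feasibility guarantee, uniform in the horizon, holds for the constrained problem with time-varying models. Conversely, we construct $n$-state networks of maximum degree three on which a decentralized nonlinear law has a constant margin, while every time-varying affine controller has margin $O(n^{-1/8})$. Hence, among graph classes closed under topological minors, linear feedback has a dimension-free guarantee exactly on those that exclude a minor.

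## I. Introduction

Model predictive control (MPC) enforces state and input constraints by repeatedly solving a finite-horizon optimal control problem (OCP) [1]. When the model is uncertain, each OCP is a search over feedback policies. Dynamic programming (DP) performs this search exactly, but only for very small systems [2]. Practical methods restrict the policy, for example to affine disturbance feedback [3] or to a tube of fixed shape [4].

Chen, Wang, Morari, Preciado and Matni [5] used System Level Synthesis (SLS) [6] to treat additive disturbances together with dynamic model error, both bounded in the $\ell_\infty$ sense. Their convex program searches over linear time-varying (LTV) feedback and has size polynomial in the state dimension. On a two-state example, its feasible region nearly matches that of DP. Related certificates for linear controllers appear in [7], [8]. The appeal of these methods lies in large systems, where DP is unavailable for comparison. This raises the question of whether they remain comparable to DP when the dimension grows and the uncertainty level is held fixed.

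No improvement of the certificate can settle this question, because linearity itself has a cost. Nonlinear controllers can outperform linear ones in peak-to-peak control [9] and in robust stabilization [10], [11]. For problems with one stage of uncertainty, the general bounds on the loss grow as the square root of the dimension [12], [13]. Good conditioning does not remove the dependence on dimension, as follows by duality from Bourgain's uncomplemented copy of $\ell_1$ [14].

Dimension-free results are known under a geometric assumption. They include bounded one-sided inverses of localized matrices [15] and near-optimal localized quadratic regulators [16]–[18]. These results limit the number of nodes in a ball of given radius. Such a limit already fails on binary trees and on networks with hubs.

We show that the volume of balls can be replaced by a much smaller quantity, the weak coloring number. Our contributions are as follows, for models with bounded row sums and bounded local dimension.

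1. On networks with polynomial weak coloring numbers, we bound the optimal SLS gain by a polynomial in the gain of an arbitrary policy, even one with full preview. The bound is independent of the dimension, the horizon and the degrees. It yields guarantees against DP for the robustness margin and for feasibility of the program in [5].
2. We construct explicit networks of degree three on which no such guarantee holds for any affine controller. Balls in these networks can be made to grow at an arbitrarily small exponential rate.
3. We deduce that a graph class closed under topological minors admits a dimension-free guarantee if and only if it excludes a minor.

Table I lists the resulting bounds. We have not optimized the exponents, but we show that a power loss is unavoidable on planar networks.

**Table I.** Margin of linear feedback for a time-invariant model when some causal policy tolerates $\epsilon\le 1$. Row sums and local dimension are bounded.

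| Network | Weak $r$-coloring number | Linear margin |
|---|---|---|
| Forest | at most $r+1$ | $\Omega(\epsilon^{9})$ |
| Lattice of dimension $d$ | $O(r^d)$ | $\Omega(\epsilon^{2d+7})$ |
| Planar | $O(r^3)$ | $\Omega(\epsilon^{13})$ |
| No $K_h$ minor, $h\ge4$ | $O(r^{h-1})$ | $\Omega(\epsilon^{2h+5})$ |
| Maximum degree three | $O(2^r)$ | can be $O(n^{-1/8})$ at $\epsilon=1/1200$ |

Section II formulates the problem, and Section III reviews SLS and weak coloring numbers. Section IV states the guarantees and the dichotomy. Section V gives the examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notation:** $\|\cdot\|$ denotes the $\ell_\infty$ norm of a vector and the induced norm of a matrix, which is its largest absolute row sum. The unit cube is $\mathbb B$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. We write $|X|$ for the entrywise absolute value, $X^\dagger$ for the pseudoinverse, and $D_\mu$ for the diagonal matrix with diagonal $\mu$. A matrix $M$ is *$\kappa$-onto* if every equation $Mz=v$ has a solution with $\|z\|\le\kappa\|v\|$. This solution need not depend linearly on $v$. Bold letters denote signals and operators stacked over time.

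## II. Problem Formulation

We consider the uncertain system of [5],

$$x_{t+1}=A_tx_t+B_tu_t+(\boldsymbol\Delta_A\mathbf x)_t+(\boldsymbol\Delta_B\mathbf u)_t+w_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and we write $z_t=(x_t,u_t)$. The nominal model $(A_t,B_t)$ is known. The model error consists of causal linear operators $\boldsymbol\Delta_A,\boldsymbol\Delta_B$. It is *memoryless* if both are block diagonal, and *dynamic* in general.

**Problem 1.** Let the horizon $T\ge1$, polytopes $\mathcal X,\mathcal U,\mathcal X_T$ and data $(x_0,\sigma,\epsilon)$ be given. Find a causal policy $u_t=\pi_t(x_0,\dots,x_t)$ such that

$$x_t\in\mathcal X,\quad u_t\in\mathcal U\quad(0\le t<T),\qquad x_T\in\mathcal X_T$$

whenever $\|w_t\|\le\sigma$ for all $t$ and $\|\boldsymbol\Delta_A\|,\|\boldsymbol\Delta_B\|\le\epsilon$.

This is the feasibility part of the robust OCP. We do not study its cost.

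A *$(b,L)$-plant on a graph $G$*, where $L\ge1$, is a nominal model with three properties:

- Each scalar state and input is assigned to a vertex of $G$, with at most $b$ of them per vertex.
- Each nonzero entry of $[A_t\ B_t]$ links coordinates at equal or adjacent vertices.
- $\|[A_t\ B_t]\|\le L$ for all $t$.

As in [5], the model error is unstructured and need not respect $G$.

For a linear time-invariant (LTI) plant we also consider the infinite horizon. A policy *tolerates $\epsilon$* if, with $w=0$, the quantity $\sup_t\|z_t\|$ is bounded uniformly over $\|x_0\|\le1$ and all memoryless errors with $\|\boldsymbol\Delta_A\|,\|\boldsymbol\Delta_B\|\le\epsilon$. Let $\rho_{\rm any}$ be the supremum of the levels tolerated by causal policies. Let $\rho_{\rm lin}$ be the same supremum over affine policies $u_t=\bar u_t+\sum_{s\le t}K_{t,s}x_s$. An empty supremum is zero.

**Remark 1.** Tolerance is a weak requirement. It involves no disturbance and no memory in the error, and the bound on the trajectories may depend arbitrarily on the plant. This strengthens both the guarantees, which assume tolerance, and the examples, which rule it out.

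## III. System Level Synthesis and Sparse Graphs

### A. Finite Horizon System Responses

Let $Z$ be the block downshift, let $\mathbf A,\mathbf B$ be the block diagonal stacks of the nominal matrices, and let $\mathbf w=(x_0,w_0,\dots,w_{T-1})$. The nominal dynamics read $\mathbf M\mathbf z=\mathbf w$, where $\mathbf M=[\,I-Z\mathbf A\ \ {-Z\mathbf B}\,]$. A *system response* is a causal operator $\boldsymbol\Phi=[\boldsymbol\Phi_x;\boldsymbol\Phi_u]$ with $\mathbf M\boldsymbol\Phi=I$.

**Theorem 1** ([6, Theorems 2.1 and 2.2]). *The system responses are exactly the nominal closed-loop maps $\mathbf w\mapsto\mathbf z$ of causal linear state feedback. If $\boldsymbol\Phi$ is causal and $\mathbf M\boldsymbol\Phi=I-\mathbf E$ with $\mathbf E$ strictly causal, then the controller $\boldsymbol\Phi_u\boldsymbol\Phi_x^{-1}$ has the closed-loop map $\boldsymbol\Phi(I-\mathbf E)^{-1}$.*

Under model error, a system response gives $\mathbf z=\boldsymbol\Phi(\mathbf w+Z[\boldsymbol\Delta_A\ \boldsymbol\Delta_B]\mathbf z)$. Therefore

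$$\|\mathbf z\|\le\frac{\|\boldsymbol\Phi\|}{1-2\epsilon\|\boldsymbol\Phi\|}\max\{\|x_0\|,\sigma\}\qquad\text{if }2\epsilon\|\boldsymbol\Phi\|<1. \tag{2}$$

For an LTI plant, let $\rho_{\rm SLS}$ be the supremum of $1/(2\|\boldsymbol\Phi\|)$ over time-invariant responses on the infinite horizon. Below this level, (2) certifies robustness to dynamic error and disturbances together. In particular,

$$\rho_{\rm SLS}\le\rho_{\rm lin}\le\rho_{\rm any}.$$

The program in [5, Theorem 4] refines (2). Write the constraints of Problem 1 as $F_j^\top\mathbf z\le f_j$, normalized so that $\|F_j\|_1=1$. Split $\boldsymbol\Phi=[\boldsymbol\Phi^0\ \boldsymbol\Phi^w]$ after its first block column. For hyperparameters $\tau,\alpha,\beta>0$, the program asks for a system response such that, for all $j$,

$$\begin{gathered}
F_j^\top\boldsymbol\Phi^0x_0+\|F_j^\top\boldsymbol\Phi^w\|_1\tfrac{1-\tau^T}{1-\tau}\alpha+\beta\sigma\le f_j,\qquad
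\|F_j^\top\boldsymbol\Phi^w\|_1+2\beta\epsilon\|\boldsymbol\Phi^w\|\le\beta,\\
\epsilon\|\boldsymbol\Phi^w\|\le\tau/2,\qquad \epsilon\|\boldsymbol\Phi^0x_0\|\le\alpha/2.
\end{gathered} \tag{3}$$

### B. Weak Coloring Numbers

Fix a linear order on the vertices of $G$. Let $C_r(v)$ be the set of vertices reachable from $v$ by a path of length at most $r$ that uses no vertex smaller than $v$. The *weak $r$-coloring number* [19] is

$$\operatorname{wcol}_r(G)=\min_{\text{orders}}\ \max_{y}\ \#\{v: y\in C_r(v)\}.$$

It is nondecreasing in $r$ and never exceeds the size of the largest ball of radius $r$. It can be far smaller: ordering a tree by depth gives $\operatorname{wcol}_r\le r+1$, whatever the degrees.

A *minor* of $G$ is obtained from a subgraph by contracting edges. A graph $F$ is a *topological minor* of $G$ if some subgraph of $G$ is a subdivision of $F$. A class of networks is thus closed under topological minors if one may delete nodes and links, and replace a chain of relay nodes by a single link.

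**Theorem 2** ([20]). *If $G$ is planar, then $\operatorname{wcol}_r(G)\le\binom{r+2}{2}(2r+1)$. If $h\ge4$ and the complete graph $K_h$ is not a minor of $G$, then $\operatorname{wcol}_r(G)\le\binom{r+h-2}{h-2}(h-3)(2r+1)$.*

We use two conditions, each required for all $r\ge1$:

- **(P)** $\operatorname{wcol}_r(G)\le c\,r^d$, where $d\ge0$.
- **(S)** $\operatorname{wcol}_r(G)\le c\exp(r^a)$, where $0<a<1$.

## IV. Robust MPC on Sparse Networks

In this section we first turn nonlinear solvability of a sparse linear system into linear solvability. We then restore causality and apply the result to Problem 1 and to the margins.

### A. Right Inverses of Sparse Matrices

The graph of a matrix $M$ has one vertex for each row, one for each column, and an edge for each nonzero entry. A *cutoff* is a smooth even function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. We write $\hat\chi(t)=\int\chi(y)\cos(ty)\,dy$.

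**Proposition 1.** *Let $M$ be $\kappa$-onto with $\|M\|\le1$, and let $H$ be its graph. For every cutoff $\chi$ there is a matrix $\Psi$ with $M\Psi=I$ and*

$$\|\Psi\|\le\frac3\kappa\sum_{j\ge1}j^{3/2}\,|\hat\chi(j/\kappa)|\operatorname{wcol}_{2j}(H). \tag{4}$$

*Proof.* See Appendix. ∎

The proof has three steps, each with a precedent.

1. We find diagonal weights that make $M$ well conditioned in the Euclidean norm. This is a change of density in the spirit of [21], based on the $\pi/2$ theorem [22].
2. We bound the entrywise absolute value of a polynomial in a sparse matrix by deleting vertices one at a time. This is where weak coloring numbers enter. A telescoping sum over eliminated vertices was used for electrical flows in [23], and the resulting estimate resembles Haagerup's inequality for free groups [24].
3. We expand the pseudoinverse in polynomials by a smooth functional calculus, as Dixmier did for groups of polynomial growth [25].

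### B. Upper Bound through the Preview Gain

For $0\le s\le T$ and $\lambda\ge1$, define

$$M_{s,\lambda}(z_s,\dots,z_T)=\Big(x_s,\ \big(x_{t+1}-\lambda A_tx_t-\lambda B_tu_t\big)_{s\le t<T}\Big).$$

A plant has *preview gain at most $\gamma$* if $M_{s,1}$ is $\gamma$-onto for every $s$. This says that, from any starting time, a controller that knows all future disturbances can achieve peak gain $\gamma$. Necessarily $\gamma\ge1$.

**Theorem 3.** *Let an LTV $(b,L)$-plant on $G$ have preview gain at most $\gamma$. Then it has a system response with $\|\boldsymbol\Phi\|\le\Gamma(\gamma)$, where:*

1. *under (P), $\Gamma(\gamma)=C_d\,b\,c\,(L\gamma)^{d+7/2}$, with $C_d$ depending only on $d$;*
2. *under (S), $\Gamma(\gamma)$ is finite and depends only on $a,b,c$ and $L\gamma$.*

*If the plant is LTI and has preview gain at most $\gamma$ for every $T$, the same bound holds for a time-invariant response on the infinite horizon.*

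*Proof.* See Appendix. ∎

For a given horizon, minimizing $\|\boldsymbol\Phi\|$ is a linear program. The weights and vertex orders are needed only in the analysis.

**Remark 2.** The controller can also be localized. Let the distance between two space-time coordinates be the larger of their graph distance and their time difference. Put $r=2L\Gamma$ and $\phi(k,i)=\max\{0,1-\operatorname{dist}(k,i)/r\}$, and let $\tilde{\boldsymbol\Phi}_{ki}=\phi(k,i)\boldsymbol\Phi_{ki}$. Then

$$(\mathbf M\tilde{\boldsymbol\Phi}-I)_{ji}=\sum_k\mathbf M_{jk}\boldsymbol\Phi_{ki}\big(\phi(k,i)-\phi(j,i)\big).$$

The identity block of $\mathbf M$ contributes nothing, so this residual is strictly causal and has norm at most $L\Gamma/r=1/2$. By Theorem 1, $\tilde{\boldsymbol\Phi}$ defines a controller of gain at most $2\Gamma$. Its filters $\tilde{\boldsymbol\Phi}_x,\tilde{\boldsymbol\Phi}_u$ extend over at most $r$ hops and $r$ time steps.

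### C. Robust Feasibility and Robustness Margins

We first compare the program (3) with DP.

**Theorem 4.** *Consider an LTV $(b,L)$-plant on a graph satisfying (P) or (S). Suppose that $\mathcal X,\mathcal U,\mathcal X_T$ each contain $R_0\mathbb B$ and are contained in $R_1\mathbb B$, where $R_0>0$. Suppose that some causal policy solves Problem 1 with data $(x_0,\sigma,\epsilon)$, where $\sigma>0$ and $\epsilon\le1$. Put*

$$\theta=\frac{R_0}{8R_1\,\Gamma(2LR_1/\sigma)}.$$

*Then a linear controller solves Problem 1 with data $(\theta x_0,\theta\sigma,\theta\epsilon)$, and its response satisfies (3) for these data and suitable hyperparameters. The factor $\theta$ does not depend on $n$, $m$ or $T$.*

*Proof.* See Appendix. ∎

For LTI plants, tolerance of model error alone bounds the preview gain.

**Proposition 2.** *If some causal policy tolerates $\epsilon\in(0,1]$ for an LTI plant with $\|[A\ B]\|\le L$, $L\ge1$, then its preview gain is at most $4L/\epsilon^2$ for every $T$.*

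*Proof.* See Appendix. ∎

Together with Theorem 3, this gives $\rho_{\rm SLS}\ge1/(2\Gamma(4L/\epsilon^2))$ under (P) or (S). Under (P), we obtain

$$\rho_{\rm SLS}\ \ge\ \frac1{C_d'\,b\,c}\left(\frac{\min\{\rho_{\rm any},1\}}{L}\right)^{2d+7}, \tag{5}$$

with $C'_d$ depending only on $d$. On these networks, a small SLS margin therefore certifies that every nonlinear controller has a small margin. We can now state the main result.

**Theorem 5.** *Let $\mathcal G$ be a class of finite graphs that is closed under topological minors. The following are equivalent.*

1. *Some complete graph is not a minor of any graph in $\mathcal G$.*
2. *There are constants $C,q>0$ such that, for all $b$ and $L$, every LTI $(b,L)$-plant on a graph in $\mathcal G$ satisfies*
$$\rho_{\rm SLS}\ge\frac1{Cb}\left(\frac{\min\{\rho_{\rm any},1\}}L\right)^{q}.$$
3. *For every $\epsilon>0$, the margin $\rho_{\rm lin}$ is bounded away from zero over all LTI $(1,2)$-plants on graphs in $\mathcal G$ with $\rho_{\rm any}\ge\epsilon$.*

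*Proof.* Statement 1 implies statement 2 by Theorem 2 and (5). Statement 2 implies statement 3 because $\rho_{\rm lin}\ge\rho_{\rm SLS}$.

Suppose statement 1 fails. Then every finite graph is a minor of a member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor [26, Section 1.7]. So $\mathcal G$ contains every graph of maximum degree three, and Theorem 6 below, with $\ell=5$, contradicts statement 3. ∎

## V. Examples

### A. A network on which linear feedback fails

Fix $k\ge1$. Index the states by words in $\{0,1,2,3\}^k$ and the inputs by words $\omega\in\{0,1,2,3\}^{k-1}$. The *core plant* $(A,B)$ is

$$x_{t+1}(\omega,i)=\frac25\Big(\sum_{j=0}^3J_{ij}\,x_t(j,\omega)+u_t(\omega)\Big),\qquad
J=\begin{bmatrix}0&1&1&1\\0&1&-1&-1\\0&-1&1&-1\\0&-1&-1&1\end{bmatrix}. \tag{6}$$

Each input shifts four states by a common amount. The *midrange law* centers them:

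$$u_t(\omega)=-\tfrac12\big(\max_iy_i+\min_iy_i\big),\qquad y_i=\sum_jJ_{ij}\,x_t(j,\omega). \tag{7}$$

This law is static, and each input reads three states. Any two rows of $J$ are at $\ell_1$ distance $4$. Hence (7) gives

$$\|Ax_t+Bu_t\|\le\tfrac45\|x_t\|,\qquad\|u_t\|\le3\|x_t\|. \tag{8}$$

In contrast, every linear controller amplifies some initial state by $(6/5)^k$ over $k$ steps, as shown in the Appendix.

The matrix $[A\ B]$ has four nonzero entries in each row and at most four in each column. To reduce the degree to three, we spread one update over $\ell\ge5$ time steps. The *pipelined plant* has the following stages, each computed in one step from the preceding one.

- Stage 0 holds the core state $x$. The inputs $u$ also enter here.
- Stage 1 holds two copies of each coordinate of $(x,u)$.
- Stage 2 holds one state for each nonzero entry of $[A\ B]$, equal to that entry times a copy of the corresponding coordinate. Each copy is used at most twice.
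- Stage 3 adds the four terms of each row in two pairs, and stage 4 adds the two pairs.
- Stages $5,\dots,\ell$ copy the result, and stage $\ell$ is stage 0.

With one vertex for each scalar state and input, this is an LTI $(1,2)$-plant on a graph of maximum degree three. Its number of states satisfies $4^k\le n\le3\ell\,4^k$.

**Theorem 6.** *The pipelined plant has the following properties.*

1. *The law (7), applied to stage 0, keeps all states and inputs at most $120\ell$ in magnitude, for all initial states and disturbances of norm at most $1$ and all dynamic errors of size $\epsilon=1/(240\ell)$. In particular, $\rho_{\rm any}\ge1/(240\ell)$.*
2. *$\rho_{\rm lin}\le(5/6)^k\le(3\ell/n)^{1/8}$. Moreover, under every affine policy and without model error, some disturbance of size $\sigma$ drives the state to norm at least $(6/5)^k\sigma$ at time $k\ell+1$.*
3. *Every ball of radius $r$ in its graph has at most $50\ell\cdot8^{r/(\ell-4)}$ vertices.*

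*Proof.* See Appendix. ∎

### B. Sharpness of the guarantees

**Constrained feasibility:** Take all constraint sets to be cubes of radius $120\ell$, with data $(x_0,\sigma,\epsilon)=(0,1,1/(240\ell))$. By Theorem 6, Problem 1 is feasible for every horizon. For $T>k\ell$, no affine policy solves it after scaling the data by any $\theta>120\ell\,(5/6)^k$. So Theorem 4 fails without a condition on the graph, at a horizon only logarithmic in $n$.

**Growth of the coloring numbers:** Condition (S) allows $\exp(r^a)$ for every $a<1$. For any $\delta>0$, a large fixed $\ell$ gives $\operatorname{wcol}_r=O(e^{\delta r})$ in Theorem 6, uniformly in $k$. Thus no exponential rate can be allowed in its place.

**Polynomial loss:** The exponent $q$ in Theorem 5 cannot in general be taken equal to one.

**Proposition 3.** *There are a constant $C$, numbers $\epsilon_k\to0$ and LTI $(1,2)$-plants on planar graphs with $\rho_{\rm any}\ge\epsilon_k$ and $\rho_{\rm lin}\le C\epsilon_k^{1.07}$.*

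*Proof.* See Appendix. ∎

## VI. Conclusion

We compared linear feedback with arbitrary causal policies under $\ell_\infty$-bounded uncertainty, for models with bounded row sums and bounded local dimension. On networks that exclude a minor, SLS retains a fixed power of the best robustness margin, whatever the size of the network. On every other class closed under topological minors, the margin of affine feedback can vanish while a decentralized nonlinear law keeps a constant margin. Two questions remain open: the best exponent, which for planar networks lies between $1.07$ and $13$, and an exact criterion for classes that are not closed under topological minors.

## Appendix

We begin with two lemmas for Proposition 1.

**Lemma 1.** *Let $M$ be $\kappa$-onto with $\|M\|\le1$, and let $\mu^0$ be a strictly positive probability vector on its columns. There are a vector $\mu\ge\mu^0$ with $\sum_k\mu_k\le2$ and a strictly positive probability vector $\nu$ on the rows such that $N=D_\nu^{1/2}MD_\mu^{-1/2}$ satisfies*

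$$(\pi\kappa^2)^{-1}I\preceq NN^\top\preceq I.$$

*Proof.* For a probability vector $\nu$, put $\mu=\mu^0+|M|^\top\nu$. Then $\sum_k\mu_k\le2$. Since $M$ has full row rank, $Q(\nu)=(MD_\mu^{-1}M^\top)^{-1}$ is positive definite and continuous in $\nu$. For $v\in\mathbb B$,

$$v^\top Q(\nu)v=\min\Big\{\sum_k\mu_kz_k^2: Mz=v\Big\}\le2\kappa^2.$$

The $\pi/2$ theorem of Grothendieck and Nesterov [22], in its dual form, states that every $Q\succeq0$ admits a diagonal $D\succeq Q$ with $\operatorname{tr}D\le\frac\pi2\max_{v\in\mathbb B}v^\top Qv$. Hence the set of probability vectors $\nu'$ with $Q(\nu)\preceq\pi\kappa^2D_{\nu'}$ is nonempty. This set is convex, and the resulting correspondence has a closed graph.

Kakutani's fixed point theorem gives $\nu$ with $Q(\nu)\preceq\pi\kappa^2D_\nu$. This forces $\nu>0$, and it yields $NN^\top=D_\nu^{1/2}Q(\nu)^{-1}D_\nu^{1/2}\succeq(\pi\kappa^2)^{-1}I$. Finally, the Cauchy–Schwarz inequality and $\|M\|\le1$ give

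$$\sum_i\nu_i(Mz)_i^2\le\sum_{i,k}\nu_i|M_{ik}|z_k^2\le\sum_k\mu_kz_k^2,$$

so $\|N\|_2\le1$. ∎

**Lemma 2.** *Let $S$ be a real symmetric matrix with $\|S\|_2\le1$, indexed by the vertices of a graph $H$ and supported on its edges. For every real polynomial $p$ of degree at most $r$ with $p(0)=0$,*

$$\big\|\,|p(S)|\,\big\|_2\le2\sqrt{r+1}\ \operatorname{wcol}_r(H)\ \max_{[-1,1]}|p|.$$

*Proof.* Number the vertices in an order attaining $\operatorname{wcol}_r(H)$. Let $S_v$ be $S$ with the rows and columns of all vertices smaller than $v$ set to zero. Since $p(0)=0$,

$$p(S)=\sum_vE_v,\qquad E_v=p(S_v)-p(S_{v+1}).$$

For $1\le j\le r$, the $(y,y')$ entry of $S_v^j-S_{v+1}^j$ is the total weight of the walks of length $j$ from $y$ to $y'$ whose smallest vertex is $v$. This has two consequences.

- $E_v$ is supported on $C_r(v)\times C_r(v)$.
- Splitting each walk at its last visit to $v$ shows that every column of $E_v$ lies in the span of $e_v,S_ve_v,\dots,S_v^re_v$. So $E_v$ has rank at most $r+1$.

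Each $S_v$ is a symmetric contraction, so $\|E_v\|_2\le2\max|p|$. It follows that $\|E_v\|_F\le K:=2\sqrt{r+1}\max|p|$. For any vectors $\xi,\zeta\ge0$,

$$\xi^\top|p(S)|\zeta\le\sum_v\xi^\top|E_v|\zeta\le K\sum_v\|\xi_{C_r(v)}\|_2\|\zeta_{C_r(v)}\|_2\le K\operatorname{wcol}_r(H)\,\|\xi\|_2\|\zeta\|_2.$$

The last step uses Cauchy–Schwarz and the fact that each vertex lies in at most $\operatorname{wcol}_r(H)$ of the sets $C_r(v)$. ∎

**Proof of Proposition 1.** Note that $\kappa\ge1$, and let $\Lambda$ be the right side of (4). Fix a strictly positive probability vector $\mu^0$, and take $\mu,\nu,N$ from Lemma 1. The matrix

$$S=\begin{bmatrix}0&N\\N^\top&0\end{bmatrix}$$

is supported on the edges of $H$. Each of its eigenvalues is zero or has modulus in $[1/(2\kappa),1]$, and $N^\dagger$ is a block of $S^\dagger$.

**Expanding the pseudoinverse:** Define $p_j(\sin\vartheta)=\sin^2(j\vartheta)/\sin\vartheta$. In terms of the Chebyshev polynomial $T_j$, we have $p_j(s)=(1-T_j(1-2s^2))/(2s)$. Thus $p_j$ is an odd polynomial of degree $2j-1$. Since $|\sin j\vartheta|\le j|\sin\vartheta|$, we have $|p_j|\le j$ on $[-1,1]$.

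Extend $\chi(2\kappa\vartheta)$ from $[-\pi/2,\pi/2]$ to a smooth function of period $\pi$. Its Fourier coefficients are $\hat\chi(j/\kappa)/(2\pi\kappa)$ for $j\in\mathbb Z$. Subtracting its Fourier series from the value at zero gives

$$1-\chi(2\kappa\vartheta)=\frac2{\pi\kappa}\sum_{j\ge1}\hat\chi(j/\kappa)\sin^2(j\vartheta),\qquad|\vartheta|\le\pi/2.$$

The left side equals $1$ when $|\sin\vartheta|\ge1/(2\kappa)$. Hence $\frac2{\pi\kappa}\sum_j\hat\chi(j/\kappa)p_j(s)$ equals $1/s$ at every nonzero eigenvalue $s$ of $S$, and it vanishes at $s=0$. Therefore

$$S^\dagger=\frac2{\pi\kappa}\sum_{j\ge1}\hat\chi(j/\kappa)\,p_j(S).$$

Applying Lemma 2 to each term gives

$$\big\|\,|N^\dagger|\,\big\|_2\le\frac{4\sqrt2}{\pi\kappa}\sum_{j\ge1}j^{3/2}|\hat\chi(j/\kappa)|\operatorname{wcol}_{2j}(H)\le\frac\Lambda{\sqrt2}.$$

**Bounding the average row:** The matrix $\Psi=D_\mu^{-1/2}N^\dagger D_\nu^{1/2}$ satisfies $M\Psi=I$, and

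$$\sum_k\mu_k^0\sum_i|\Psi_{ki}|\le\sum_{k,i}\sqrt{\mu_k}\,|N^\dagger_{ki}|\sqrt{\nu_i}\le\sqrt2\,\big\|\,|N^\dagger|\,\big\|_2\le\Lambda. \tag{9}$$

**Bounding all rows at once:** Let $\mathcal Y$ be the set of vectors that dominate, entrywise, the vector of absolute row sums of some right inverse of $M$. It is a nonempty, upward closed polyhedron in the nonnegative orthant.

Suppose $\Lambda\mathbf 1\notin\mathcal Y$. Separation gives a probability vector $\mu^0$ with $\inf_{y\in\mathcal Y}\langle\mu^0,y\rangle>\Lambda$. Since $y\ge0$ on $\mathcal Y$, the strict inequality survives mixing $\mu^0$ with a small multiple of the uniform vector. This contradicts (9). Hence $\Lambda\mathbf 1\in\mathcal Y$, which is (4). ∎

**Proof of Theorem 3.** Put $\lambda=1+1/(2L\gamma)$ and fix $s$.

**Exponential weighting:** We have $\|M_{s,\lambda}-M_{s,1}\|\le1/(2\gamma)$. A solution of $M_{s,1}z=v$ with $\|z\|\le\gamma\|v\|$ therefore solves $M_{s,\lambda}z=v$ up to a residual of norm at most $\|v\|/2$. Repeating this on the residual shows that $M_{s,\lambda}$ is $2\gamma$-onto. Also $\|M_{s,\lambda}\|\le1+\lambda L\le3L$. So Proposition 1 applies to $M_{s,\lambda}/(3L)$ with $\kappa=6L\gamma$.

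**The space-time graph:** Let $H$ be the graph of $M_{s,\lambda}$. Each vertex of $H$ has a location in $G$ and a time, and at most $2b$ vertices share both. Adjacent vertices have equal or adjacent locations, and their times differ by at most one.

Order $H$ by location, using an order that attains $\operatorname{wcol}_r(G)$ and breaking ties arbitrarily. If $y\in C_r(v)$ in $H$, then the same relation holds for their locations in $G$, and their times differ by at most $r$. Thus $\operatorname{wcol}_r(H)\le2b(2r+1)\operatorname{wcol}_r(G)$. In particular, $\operatorname{wcol}_{2j}(H)\le10bj\operatorname{wcol}_{2j}(G)$.

Consequently $M_{s,\lambda}$ has a right inverse of norm at most $10b\,\Sigma/(L\kappa)$, where

$$\Sigma=\sum_{j\ge1}j^{5/2}|\hat\chi(j/\kappa)|\operatorname{wcol}_{2j}(G).$$

**Restoring causality:** Let $\Psi_{t,s}$, for $s\le t\le T$, be the blocks of the first block column of this right inverse. Their state parts satisfy $\Psi^x_{s,s}=I$ and $\Psi^x_{t+1,s}=\lambda[A_t\ B_t]\Psi_{t,s}$.

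Do this for every $s$. Set $\Phi_{t,s}=\lambda^{s-t}\Psi_{t,s}$ for $t\ge s$, and $\Phi_{t,s}=0$ otherwise. Then $\boldsymbol\Phi$ is causal and $\mathbf M\boldsymbol\Phi=I$. Since $\sum_{i\ge0}\lambda^{-i}=2L\gamma+1\le\kappa/2$, we get $\|\boldsymbol\Phi\|\le5b\,\Sigma$.

**Choosing the cutoff:** Under (P), fix any cutoff. Then $|\hat\chi(t)|=O((1+|t|)^{-d-5})$, and so $\Sigma=O(c\,\kappa^{d+7/2})$, with constants depending only on $d$.

Under (S), fix $a'\in(a,1)$ and use the classical construction of [27]. Let $h_i$ be proportional to $i^{-1/a'}$ with $\sum_{i\ge1}h_i=1$. Convolve the uniform densities on the intervals $[-h_i,h_i]$. The result is even, unimodal and supported in $[-1,1]$, and we scale it to obtain $\chi(0)=1$.

Its transform is a multiple of $\prod_i\sin(h_it)/(h_it)$. Every factor has modulus at most $1$, and those with $h_i|t|\ge e$ have modulus at most $1/e$. Hence $|\hat\chi(t)|=O(\exp(-c'|t|^{a'}))$ for some $c'>0$. So $\chi$ is smooth, and $\Sigma$ is bounded in terms of $a$, $c$ and $\kappa$.

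**Infinite horizon:** For an LTI plant, the bound $\|\Phi_{t,0}\|\le10b\,\Sigma\,\lambda^{-t}/(L\kappa)$ is uniform in $T$. Along a subsequence $T\to\infty$, each $\Phi_{t,0}$ converges. The limits form the impulse response of a time-invariant system response of norm at most $5b\,\Sigma$. ∎

**Proof of Theorem 4.** Let $s\ge1$, and let $v_s,\dots,v_T\in\mathbb B$. Run the feasible policy twice without model error. Use $w_t=0$ for $t<s-1$, and $w_t=\pm\sigma v_{t+1}$ afterwards, with one sign for each run. Put $u_T=0$.

By causality, the runs agree through time $s-1$. Their difference, divided by $2\sigma$, solves $M_{s,1}z=v$ and has norm at most $R_1/\sigma$. In particular, $\sigma\le R_1$. For $s=0$, take $z_0=(v_0,0)$ and apply the case $s=1$ with $v_1+A_0v_0$ in place of $v_1$. Thus the preview gain is at most $2LR_1/\sigma$.

Let $\boldsymbol\Phi$ be given by Theorem 3, with $\Gamma=\Gamma(2LR_1/\sigma)$. Put $\varrho=\theta R_1=R_0/(8\Gamma)$. The scaled data satisfy $\|\theta x_0\|\le\varrho$, $\theta\sigma\le\varrho$ and $\theta\epsilon\Gamma\le1/8$. By (2), $\|\mathbf z\|\le\frac43\Gamma\varrho\le R_0$, so the controller solves Problem 1.

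In (3), take $\tau=1/2$, $\alpha=\varrho/2$ and $\beta=2\Gamma$. The four left sides are at most $4\Gamma\varrho$, $3\Gamma/2$, $1/8$ and $\varrho/8$, respectively. Since $f_j\ge R_0$, all four inequalities hold. ∎

**Proof of Proposition 2.** Let $\mathcal R$ be the set of all states reached under the policy from $\mathbb B$, with $w=0$ and memoryless errors of size $\epsilon$. It is bounded and contains $\mathbb B$.

At any step, $\Delta_Ax+\Delta_Bu$ ranges over all of $\epsilon(\|x\|+\|u\|)\mathbb B$, as rank-one matrices that read the largest coordinates show. So the set $\mathcal S=\mathcal R$ has the following property:

$$\text{for each }x\in\mathcal S\text{ there is }u\text{ with}\quad Ax+Bu+\epsilon(\|x\|+\|u\|)\mathbb B\subseteq\mathcal S. \tag{10}$$

By the triangle inequality, (10) also holds for $\mathcal S=\operatorname{conv}(\mathcal R\cup-\mathcal R)$, which we use from now on. Let $r\in[1,\infty)$ be the supremum of the radii of centered cubes in $\mathcal S$. A pair $(x,u)$ as in (10) has two properties.

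- A symmetric convex set that contains a translated cube also contains the centered one. Hence $\|x\|+\|u\|\le r/\epsilon$.
- Since $\|Ax+Bu\|\le L(\|x\|+\|u\|)$, we have $(1+\epsilon/L)(Ax+Bu)\in\mathcal S$.

Iterate the second property from a point of $\frac r2\mathbb B\subseteq\mathcal S$, and rescale. Every $\xi\in\mathbb R^n$ then starts a nominal trajectory with

$$\|z_t\|\le\frac2\epsilon(1+\epsilon/L)^{-t}\|\xi\|.$$

Superposing time shifts of these trajectories gives preview gain at most $\frac2\epsilon(1+L/\epsilon)\le4L/\epsilon^2$. ∎

Both examples use the following lemma.

**Lemma 3.** *Let $(A,B)$ be any LTI plant.*

1. *Suppose a positively homogeneous causal policy gives $\|\mathbf z\|\le g$ without model error whenever $\|\mathbf w\|\le1$. Then it gives $\|\mathbf z\|\le2g$ whenever $\|\mathbf w\|\le1$ and the dynamic error has size $\epsilon=1/(4g)$.*
2. *Suppose that, for some $h$ and $K>0$, every matrix sequence with $X_0=I$ and $X_{t+1}=AX_t+BU_t$ has $\|X_h\|\ge K$. Then $\rho_{\rm lin}\le1/K$. Moreover, under every affine policy and without model error, some $\|w_0\|\le\sigma$ gives $\|x_{h+1}\|\ge K\sigma$.*

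*Proof.* Let $\eta_t$ be the sum of the last three terms in (1).

For part 1, suppose $\|\eta_s\|\le2$ for all $s<t$. Then $\|z_s\|\le2g$ for $s\le t$, so $\|\eta_t\|\le1+2\epsilon\cdot2g=2$. The claim follows by induction.

For part 2, fix an affine policy and a history up to time $t$, and let $\eta_{t+1},\dots,\eta_{t+h}$ vanish. Then $x_{t+h+1}=\bar x+X_h\eta_t$, where $\bar x$ does not depend on $\eta_t$ and $X_h$ has the stated form. Choose $\xi\in\mathbb B$ with $\|X_h\xi\|\ge K$. For any $\delta\ge0$, one of $\eta_t=\pm\delta\xi$ gives $\|x_{t+h+1}\|\ge K\delta$.

Taking $t=0$ and $\delta=\sigma$ proves the last claim. A memoryless error can realize $\delta=\epsilon\|x_t\|$. If $\epsilon K>1$, repeating this choice every $h+1$ steps makes the state diverge from any $x_0\ne0$. ∎

**Proof of Theorem 6.** In this proof, $A$, $B$ and $x$ refer to the core plant and to stage 0.

**Nonlinear feedback:** Take unit disturbances and no model error. Treat the initial state as a disturbance applied at time $-1$ to a plant at rest. As a value travels from stage 0 through stages $1,2,3,4$, it accumulates errors of at most $1,2,5,11$. At stage $\ell$ the error is at most $\ell+7$. By (8),

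$$\|x_{t+\ell}\|\le\tfrac45\|x_t\|+\ell+7.$$

So $\|x_t\|\le5(\ell+7)$ and $\|u_t\|\le15(\ell+7)$. The error-free value of any intermediate state is at most $\frac85\|(x_t,u_t)\|$. All signals are therefore at most $25(\ell+7)\le60\ell$. Lemma 3 with $g=60\ell$ proves part 1.

**Affine feedback:** Let $Y=J^{\otimes k}$. Each step of (6) acts on the first letter of the word and moves that letter to the end, so $A^k=(2/5)^kY$.

For $0\le t<k$, the contribution of $u_t$ to $x_k(i_1,\dots,i_k)$ does not depend on $i_{t+1}$. Every column of $J$ sums to zero, and hence $Y^\top A^{k-1-t}B=0$. Any sequence with $X_0=I$ and $X_{t+1}=AX_t+BU_t$ thus satisfies

$$\operatorname{tr}(Y^\top X_k)=(2/5)^k\big(\operatorname{tr}J^\top J\big)^k=(24/5)^k.$$

The entries of $Y$ have modulus at most one, so this trace is at most $4^k\|X_k\|$. Therefore

$$\|X_k\|\ge(6/5)^k. \tag{11}$$

In the nominal pipelined plant, stage 0 sampled every $\ell$ steps obeys the core recursion. Lemma 3 therefore applies with $h=k\ell$ and $K=(6/5)^k$. Since $\log_4(6/5)>1/8$ and $4^k\ge n/(3\ell)$, part 2 follows.

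**Growth of balls:** For each $\omega$, group the four states $x(j,\omega)$, the input $u(\omega)$ and their successors in stages 1 to 4. Each group has 43 vertices. The groups are joined by paths of length $\ell-4$, with at most eight paths at each group.

A walk of length $r$ traverses at most $r/(\ell-4)$ complete paths. So a ball of radius $r$ is covered by at most $3\cdot8^{r/(\ell-4)}$ groups together with their incident paths. Since $3(43+8\ell)\le50\ell$, part 3 follows. ∎

**Proof of Proposition 3.** Take $\ell=5$ and unroll $k$ rounds of the pipeline into a layered feedforward plant. Each round has its own states and inputs, and each layer has at most $W=4^{k+1}$ vertices.

**Removing crossings:** The edges between two consecutive layers form disjoint stars. They can be drawn without crossings once both layers are suitably ordered. Each layer thus needs one order for its incoming edges and another for its outgoing edges.

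We pass between these orders by at most $W^2$ swaps of neighbors. Each swap uses two new layers,

$$(p,q)\mapsto(p,\ p+q,\ q)\mapsto\big((p+q)-p,\ (p+q)-q\big),$$

in which all other signals are copied. The resulting graph is planar, and the row sums are at most $2$. Under unit disturbances, each swap adds an error of at most $3$ to each signal. So the plant acts as the unrolled pipeline with disturbances of size at most $P=7W^2$.

**Amplification:** Let $\Omega$ be the least power of two with $\Omega\ge P(5/4)^k$, so that $\Omega=\Theta(20^k)$. Attach a chain of doubling states, of total gain $\Omega$, before each state of the first layer and after each state of the last layer. These pendant paths preserve planarity.

Apply (7) in each round, with unit disturbances. The states of the first layer are at most $2\Omega$. By the error estimate in the proof of Theorem 6, the stage 0 states after $i$ rounds are at most $2\Omega(4/5)^i+60P$.

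All signals before the final chains are therefore $O(\Omega)$, and those in the last layer are at most $62\,\Omega(4/5)^k$. So the gain is at most $g=C_1\Omega^2(4/5)^k$ for an absolute constant $C_1$. Lemma 3 gives $\rho_{\rm any}\ge\epsilon_k:=1/(4g)=\Theta(320^{-k})$.

**Comparison:** All paths from the heads of the initial chains to the ends of the final chains have the same length. By (11), Lemma 3 applies with this length and with $K=\Omega^2(6/5)^k$. Hence $\rho_{\rm lin}\le4C_1(2/3)^k\epsilon_k$. The claim follows because $\log(3/2)/\log320>0.07$. ∎
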